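\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\rmem{\rho_{\rm mem}}
\newcommand\lmax{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Optimal Competitive Ratio of Online Convex Control\\ is a Semidefinite Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best competitive ratio for the online control of a known linear system with adversarial disturbances and adversarial strongly convex costs. For any time-varying dynamics, smooth or non-smooth costs, and any pattern of predictions and delays, the optimal dimension-free ratio is the value of an explicit semidefinite program. It is attained by a deterministic algorithm that solves one convex-concave problem per round. For online convex optimization with structured memory, we obtain a closed form in terms of a Kalman filter, valid in every dimension and for an unknown horizon. With $m$-strongly convex costs and a penalty on $p$-th differences, the optimal ratio is asymptotic to an explicit multiple of $m^{-1+1/(2p)}$, whereas the previous guarantee was of order $1/m$ for all $p\geq 2$.
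\end{abstract}

\section{Introduction}

Sequential decisions in learning and control are often coupled through time: a decision moves a state, and later costs are paid at that state. The competitive ratio measures the price of not knowing the future. It is the worst-case ratio between the cost of an online algorithm and the cost of the best sequence of decisions in hindsight. For linear dynamics and strongly convex costs, two lines of work have led to ratios that do not grow with the dimension.

The first lets an adversary choose the costs, but restricts the dynamics. In smoothed online convex optimization, the learner sees an $m$-strongly convex function $f_t\geq0$, picks $x_t$, and pays $f_t(x_t)+\frac12\|x_t-x_{t-1}\|^2$. \citet{goel2019} proved that the optimal ratio is $\frac12(1+\sqrt{1+4/m})$. To reach control problems, \citet{shi2020} introduced the \emph{structured memory} cost $\frac12\|x_t-\sum_{j=1}^pC_jx_{t-j}\|^2$ and obtained the ratio
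\begin{equation}\label{eq:shi}
\frac12\bigg(1+\frac{\alpha^2-1}{m}+\sqrt{\Big(1+\frac{\alpha^2-1}{m}\Big)^2+\frac4m}\,\bigg),\qquad \alpha=\sum_{j=1}^p\|C_j\|_{\rm op}.
\end{equation}
This bound sees the dynamics only through $\alpha$. It does not identify the optimal ratio even for the acceleration cost $\frac12\|x_t-2x_{t-1}+x_{t-2}\|^2$, and the accompanying reduction covers only a subclass of linear systems.

The second allows general linear dynamics, but restricts the adversary. When the costs are quadratic and known in advance, the optimal ratio is known \citep{goel2023,sabag2022}. When they are smooth, strongly convex and predicted sufficiently far ahead, model predictive control is competitive \citep{lin2021}, with no claim that its ratio is the best possible.

What is the optimal ratio for a given linear system when both the disturbances and the convex costs are adversarial, and which algorithm attains it? We answer this question in the dimension-free setting:

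\begin{itemize}
\item[--] Section~\ref{sec:model} describes one model that contains memory, linear control, predictions and delays.
\item[--] Section~\ref{sec:general} shows that its optimal dimension-free ratio is the value of a semidefinite program, and gives an optimal algorithm.
\item[--] Section~\ref{sec:memory} solves the structured memory problem in closed form, in every dimension. It relates the ratio to the roots of the characteristic polynomial, and quantifies the value of predictions.
\end{itemize}

\section{Online Problems with Quadratic Coupling}\label{sec:model}

\subsection{Model}

There are $N$ rounds. In round $t$, the learner receives an input $w_t$ and then selects a decision $u_t$. Both are matrices with $d$ columns and a prescribed number of rows, possibly zero. We stack them into $u$ and $w$, write $u_{<t}$ for $(u_1,\dots,u_{t-1})$, and use the Frobenius inner product. The total cost is
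\begin{equation}\label{eq:cost}
J(u)=q(u,w)+\sum_{i=1}^I\varphi_i\big(z_i(u,w)\big),\qquad q(u,w)=\tfrac12\|Au+Bw\|^2,\qquad z_i(u,w)=A_iu+B_iw.
\end{equation}
The matrices are known, and $A$ has full column rank. The adversary chooses $w$ and the \emph{penalties} $\varphi_i\in\cF(L_i)$. Here $\cF(L)$ is the set of convex functions with values in $[0,\infty)$ that vanish at zero and have an $L$-Lipschitz gradient. We allow $L\in(0,\infty]$, where $L=\infty$ means that no smoothness is required and $1/L=0$. The function $\varphi_i$ is revealed at the start of a known round $r_i\in\{1,\dots,N\}$.

For $\rho\geq1$, an algorithm is \emph{$\rho$-competitive} if $\EE J(u)\leq\rho\min J$ on every instance. Let $\rho_d$ be the infimum of such $\rho$ over all randomized online algorithms. The \emph{optimal dimension-free ratio} is $\sup_d\rho_d$.

For dynamics with scalar coefficients, such as finite differences or chains of integrators, $d$ is the ambient dimension. For dynamics with matrix coefficients, $d=1$ is the original system, and a larger $d$ describes $d$ copies of it that share their cost functions. Guarantees stated through operator norms, such as Eq.~\eqref{eq:shi}, hold for all $d$ at once.

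\subsection{Examples}\label{sec:examples}

\paragraph{Structured memory.} Let $x_t=0$ for $t\leq0$, and consider
\begin{equation}\label{eq:mem}
\sum_{t=1}^N\Big[f_t(x_t)+\tfrac12\|(Dx)_t\|^2\Big],\qquad (Dx)_t=x_t-\sum_{j=1}^pC_jx_{t-j},
\end{equation}
where $C_j\in\RR^{n\times n}$, and $f_t\geq0$ is finite and $m$-strongly convex with minimizer $v_t$. Other initial conditions reduce to this one by a translation. Subtracting $f_t(v_t)$ from $f_t$ can only increase a ratio, so we may take $f_t(v_t)=0$. We then recover Eq.~\eqref{eq:cost} with $u_t=x_t$, $w_t=v_t$, $r_t=t$ and
\[
q=\tfrac12\|Dx\|^2+\tfrac m2\|x-v\|^2,\qquad z_t=x_t-v_t,\qquad \varphi_t(z)=f_t(v_t+z)-\tfrac m2\|z\|^2 .
\]
In general $L_t=\infty$. Requiring $f_t$ to be $\ell$-smooth, with $\ell>m$, amounts to taking $L_t=\ell-m$.

\paragraph{Predictions and delays.} With $k$ predictions, $v_s$ and $\varphi_s$ are revealed in round $\max\{1,s-k\}$. With a delay $k$, they are revealed in round $s+k$, and we append $k$ rounds without decisions. The minimizer and the shape of a cost may also be revealed in different rounds.

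\paragraph{Linear control.} Let $s_{t+1}=F_ts_t+G_tu_t+G'_t\omega_t$, with cost $\sum_t[h_t(s_{t+1})+h'_t(u_t)]$. The disturbances $\omega_t$ and the costs are adversarial. Each cost has minimum zero at the origin, a known strong convexity constant, and possibly a known smoothness constant. The states are linear in the controls, the initial state and the disturbances, and the last two form $w$. We collect in $q$ the quadratic terms given by strong convexity, and the remainders are the penalties. No canonical form or rank condition on the dynamics is needed.

\section{Optimal Ratio for General Systems}\label{sec:general}

\subsection{A semidefinite program}

A \emph{schedule} is an array $\theta=(\theta_i^t)$ such that, for every penalty $i$,
\begin{equation}\label{eq:schedule}
1\geq\theta_i^1=\dots=\theta_i^{r_i}\geq\theta_i^{r_i+1}\geq\dots\geq\theta_i^N\geq0 .
\end{equation}
We also set $\theta_i^{N+1}=0$. A \emph{scenario} $\xi=(\bar u,w,g)$ consists of a comparator $\bar u$, an input $w$, and one dual variable $g_i$ of the size of each $z_i$. On scenarios with $w_{<t}=0$, define the quadratic forms
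\begin{align}
\Phi_t(w,g)&=\min_{u:\,u_{<t}=0}\Big\{q(u,w)+\sum_i\langle g_i,z_i(u,w)\rangle\Big\},\nonumber\\
Q_t(\xi)&=\Phi_t(w,g)-\rho\,q(\bar u,w)-\sum_i\bigg[\theta_i^t\langle g_i,z_i(\bar u,w)\rangle+\Big(1-\frac{(\theta_i^t)^2}{\rho}\Big)\frac{\|g_i\|^2}{2L_i}\bigg].\label{eq:Q}
\end{align}
They are sums over columns, so whether $Q_t\leq0$ does not depend on $d$. Let
\begin{equation}\label{eq:sdp}
\rho_*=\min\big\{\rho\geq1:\ \text{for some schedule }\theta,\ Q_t\leq0\text{ for }t=1,\dots,N\big\},
\end{equation}
with $\rho_*=\infty$ if there is no feasible point. Otherwise the minimum is attained, since the schedules form a compact set.

The form $\Phi_t$ is a Schur complement that depends on neither $\rho$ nor $\theta$. Replacing $(\theta_i^t)^2/\rho$ by a variable that bounds it from above, which is a $2\times2$ linear matrix inequality, makes $Q_t$ affine in the unknowns. Thus Eq.~\eqref{eq:sdp} is a semidefinite program whose size is polynomial in that of the matrices and independent of $d$.

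To interpret the constraints, maximize over $g$ (Lemma~\ref{lem:minimax} in Appendix~\ref{app:tools} allows the exchange with the minimum over $u$). We get that $Q_t\leq0$ if and only if, for all $(\bar u,w)$ with $w_{<t}=0$, there is $u$ with $u_{<t}=0$ and
\begin{equation}\label{eq:primal}
q(u,w)+\sum_i\frac{L_i}{2\big(1-(\theta_i^t)^2/\rho\big)}\big\|z_i(u,w)-\theta_i^tz_i(\bar u,w)\big\|^2\leq\rho\,q(\bar u,w).
\end{equation}
An infinite weight stands for an equality constraint. In words, a learner that was at rest before round $t$, and is then told everything, must be able to imitate a fraction $\theta_i^t$ of each output of the comparator at a comparable cost.

\subsection{Algorithm}

Fix a feasible pair $(\rho,\theta)$. With $\varphi_i^*$ the convex conjugate, let
\[
\psi_i=\varphi_i^*-\frac{\|\cdot\|^2}{2L_i},\qquad c_i^t=\theta_i^1-\theta_i^t .
\]
We write $(c\star\psi)(b)=c\,\psi(b/c)$ for $c>0$. The function $0\star\psi$ is zero at the origin and $+\infty$ elsewhere, and $0\cdot\psi=0$. The scenarios that are still possible before round $t$ form the convex set
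\[
\Xi_t=\big\{(\bar u,w',g):\ w'_{<t}=w_{<t},\ \text{ and }g_i\in\dom\psi_i\text{ whenever }r_i<t\big\}.
\]
The algorithm stores one matrix $b_i$ per penalty. For $t\leq N+1$ and $\xi\in\Xi_t$, its potential is
\begin{align}
V_t(u_{<t},b;\xi)={}&\min_{u_{\geq t}}\Big\{q(u,w')+\sum_i\langle g_i,z_i(u,w')\rangle\Big\}-\rho\,q(\bar u,w')\nonumber\\
&+\sum_i\bigg[\frac{\|b_i+\theta_i^tg_i\|^2}{2\rho L_i}-\frac{\|g_i\|^2}{2L_i}-\langle b_i+\theta_i^tg_i,z_i(\bar u,w')\rangle\bigg]\label{eq:V}\\
&+\sum_i\Big[(c_i^t\star\psi_i)(b_i)-c_i^t\psi_i(g_i)\Big].\nonumber
\end{align}
Since $c_i^t=0$ for $t\leq r_i$, the function $V_{t+1}$ and the set $\Xi_{t+1}$ are known in round $t$. The algorithm starts from $b^1=0$, and in round $t$ it computes
\begin{equation}\label{eq:algo}
(u_t,b^{t+1})\in\argmin_{u_t,\,b}\ \sup_{\xi\in\Xi_{t+1}}V_{t+1}(u_{\leq t},b;\xi).
\end{equation}
The constraint $Q_{t+1}\leq0$ is what makes this problem convex-concave.

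\subsection{Optimality result}

Our main result is the following (the proof is in Appendix~\ref{app:main}).

\begin{theorem}[Optimal dimension-free ratio]\label{thm:main}
For every problem of the form~\eqref{eq:cost}, $\sup_d\rho_d=\rho_*$. More precisely:
\begin{enumerate}
\item[(a)] If $(\rho,\theta)$ is feasible in Eq.~\eqref{eq:sdp}, then the algorithm~\eqref{eq:algo} is well defined and $\rho$-competitive for every $d$.
\item[(b)] If $1\leq\rho<\rho_*$, then for some $d$, no randomized online algorithm is $\rho$-competitive.
\end{enumerate}
\end{theorem}

Three comments are in order.
\begin{itemize}
\item[--] The algorithm is deterministic, so (a) holds against adaptive adversaries. The adversary in (b) is oblivious.
\item[--] Each constraint describes a single surprise, in round $t$. Successive surprises interact only through the ordering in Eq.~\eqref{eq:schedule}.
\item[--] The horizon is part of the problem, and the dimension used in (b) is exponential in $N$. For a fixed $d$, the theorem only gives $\rho_d\leq\rho_*$. Theorem~\ref{thm:mem} below has neither restriction.
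\end{itemize}

\section{Online Optimization with Structured Memory}\label{sec:memory}

We now return to Eq.~\eqref{eq:mem}, with no smoothness assumption. All proofs for this section are in Appendix~\ref{app:memory}.

\subsection{Closed form}

Let $x_t\in\RR^n$. The state $s_t=(x_t;\dots;x_{t-p+1})$ satisfies $s_t=Fs_{t-1}+E(Dx)_t$, where $F$ is the block companion matrix with first block row $(C_1,\dots,C_p)$, and $E=(I;0;\dots;0)$. Starting from $\Sigma_0=0$, define
\begin{equation}\label{eq:riccati}
\Pi_t=F\Sigma_{t-1}F^\top+EE^\top,\qquad \Sigma_t=\Pi_t-\Pi_tE\big(m^{-1}I+E^\top\Pi_tE\big)^{-1}E^\top\Pi_t .
\end{equation}
This is the Kalman filter for the model in which the $(Dx)_t$ are independent standard Gaussian vectors and $x_t$ is observed with independent Gaussian noise of covariance $I/m$ \citep{anderson1979}. The matrices $\Sigma_t$ increase to a limit $\Sigma$. Let $K$ be the $p\times p$ block Hankel matrix with blocks $K_{jl}=C_{j+l-1}$, where $C_j=0$ for $j>p$.

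\begin{theorem}[Optimal ratio with structured memory]\label{thm:mem}
For all $n$, $p$, $m>0$ and $C_1,\dots,C_p$, the smallest competitive ratio achievable at every horizon is
\begin{equation}\label{eq:closed}
\rmem=1+\lmax\big(K\Sigma K^\top\big).
\end{equation}
The lower bound holds for randomized algorithms that know the horizon. The ratio is attained, without knowing the horizon, by
\begin{equation}\label{eq:algomem}
x_t=\argmin_y\ \sup_{\bar x}\Big\{\tilde J_t(x_{<t},y,\bar x_{>t})-\rmem\tilde J_t(\bar x)\Big\},\qquad
\tilde J_t(x)=\sum_{s\leq t}f_s(x_s)+\frac12\sum_{s\leq t+p}\|(Dx)_s\|^2 .
\end{equation}
\end{theorem}

For $p=1$ and a scalar coefficient, Eq.~\eqref{eq:closed} coincides with Eq.~\eqref{eq:shi}. With a longer memory it can be much smaller, as we show next.

\subsection{Dependence on the characteristic roots}

Take $C_j=a_jI$, and let $\chi(z)=z^p-\sum_{j=1}^pa_jz^{p-j}$ be the characteristic polynomial of the difference equation $Dx=0$.

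\begin{corollary}\label{cor:roots}
Fix $\chi$ and let $m\to0$.
\begin{enumerate}
\item[(a)] If all roots lie in the open unit disk, then $\rmem=\Theta(1)$. If some root lies outside the closed disk, then $\rmem=\Theta(1/m)$. Otherwise $\rmem=\Theta(m^{-1+1/(2\nu)})$, where $\nu$ is the largest multiplicity of a root on the unit circle.
\item[(b)] For $p$-th differences, that is, $\chi(z)=(z-1)^p$,
\[
\rmem\sim\frac{\binom{2p-2}{p-1}}{\sin\frac{\pi}{2p}}\ m^{-1+1/(2p)} .
\]
\end{enumerate}
\end{corollary}

\paragraph{Second-order memory.} For $p=2$, both roots lie in the closed disk if and only if $(a_1,a_2)$ belongs to the triangle $\{|a_1|\leq1-a_2,\ a_2\geq-1\}$. This gives four regimes, whereas Eq.~\eqref{eq:shi} is of order $1/m$ as soon as $|a_1|+|a_2|>1$.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$(a_1,a_2)$ & interior & boundary, except $(\pm2,-1)$ & $(\pm2,-1)$ & exterior\\
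\hline\hline
order of $\rmem$ & $1$ & $m^{-1/2}$ & $m^{-3/4}$ & $m^{-1}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Acceleration cost.} For $\chi(z)=(z-1)^2$ and any $m>0$, let $G$ be the unique solution in $(1,\infty)$ of $(G-1)^4=mG(G+1)^2$, and let $P=(G-1)/m$. Then
\begin{equation}\label{eq:acc}
\rmem=\lmax\begin{pmatrix}P&2P/(G+1)\\ 2P/(G+1)&1+P/G\end{pmatrix}.
\end{equation}
This is about $4.02$ for $m=1$ and $92.2$ for $m=0.01$, where Eq.~\eqref{eq:shi} gives $9.11$ and $801.1$.

\subsection{Predictions}

With $k$ predictions, Theorem~\ref{thm:main} reduces to finding the best way of cutting off the past of a trajectory. Let
\[
H_t(x)=\sum_{s\leq N}\|(Dx)_s\|^2+m\sum_{s\leq N,\ s<t+k}\|x_s\|^2,
\]
and write $\theta^tx$ for the trajectory $(\theta_s^tx_s)_{s\leq N}$.

\begin{corollary}\label{cor:pred}
With horizon $N$ and $k\geq0$ predictions, the optimal dimension-free ratio is the smallest $\rho\geq1$ for which there are numbers $\theta_s^t\in[0,1]$, non-increasing in $t$, equal to $0$ for $s<t$ and to $1$ for $s\geq t+k$, such that
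\begin{equation}\label{eq:cutoff}
H_t(\theta^tx)\leq\rho\,H_t(x)\qquad\text{for all $x$ and all }2\leq t\leq N .
\end{equation}
If $\alpha=\sum_j\|C_j\|_{\rm op}>0$, this ratio is at most $\coth^2\big(\frac{k+1}{p}\arsinh\frac{\sqrt m}{\alpha}\big)$.
\end{corollary}

The ratio therefore tends to one exponentially fast in $k$, uniformly in $N$, although the costs need not be smooth.

\subsection{Related work}

\paragraph{Smoothed online optimization.} \citet{goelwierman2019} gave a dimension-free ratio for strongly convex costs with squared movement, and \citet{goel2019} made it optimal. Our lower bound in Theorem~\ref{thm:mem} extends the instance of the latter, in which a long quiet phase is followed by a forced move; the new part is the matching algorithm. \citet{pan2022} give upper and lower bounds for delayed feedback, and \citet{li2021} study dynamic regret with predictions. Recent sharp ratios concern one-step movement and other classes of costs, such as polyhedral ones or those with quadratic growth \citep{zhang2026,he2026}. To our knowledge, no published result gives the optimal ratio for a general memory of length $p\geq2$, or for general linear dynamics with adversarial convex costs.

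\paragraph{Known quadratic costs.} The case without penalties is the setting of \citet{goel2023} and \citet{sabag2022}, who use $H_\infty$ control and the Nehari problem. There, the fact that the worst single surprise determines the optimum is an instance of the distance formula of \citet{arveson1975}, which can be proved one round at a time by the theorem of \citet{parrott1978}. Theorem~\ref{thm:main} may be read as an extension of that formula to unknown convex functions.

\paragraph{Proof techniques.} Maintaining a potential by one minimax step per round is the relaxation method of \citet{rakhlin2012}. Exact dimension-free worst cases are computed by semidefinite programs in performance estimation \citep{drori2014,taylor2017}, where smooth convex functions are also built through their conjugates. Our lower bound follows the principle of \citet{yao1977}.

\section{Conclusion}

For linear dynamics and adversarial strongly convex costs, the best dimension-free competitive ratio is determined by one quadratic inequality per round. These inequalities make the natural potential concave, which yields an algorithm, and their failure yields a hard distribution. With structured memory they reduce to a Riccati equation.

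We have not determined $\rho_d$ at a fixed small $d$ outside the setting of Theorem~\ref{thm:mem}. It would also be useful to find versions of our algorithms whose work per round does not grow with time.

\appendix

\section{Two standard lemmas}\label{app:tools}

The first lemma is a form of the minimax theorem \citep{fan1953}.

\begin{lemma}\label{lem:minimax}
Let $Y$ be a non-empty convex set and $W:\RR^k\times Y\to\RR\cup\{+\infty\}$. Assume that the functions $W(\cdot,y)$ are convex, have compact sublevel sets and share the same domain $X$, and that $W(x,\cdot)$ is concave for $x\in X$. If for every $y$ there is $x$ with $W(x,y)\leq0$, then $\sup_yW(\cdot,y)$ attains its minimum, and this minimum is at most zero.
\end{lemma}

\begin{proof}
Fix $y_1,\dots,y_l$ and $\varepsilon>0$, and suppose that no $x$ satisfies $W(x,y_j)\leq\varepsilon$ for all $j$. The convex set $\{a\in\RR^l:\exists x\in X,\ \forall j,\ a_j\geq W(x,y_j)\}$ is then disjoint from $(-\infty,\varepsilon]^l$. Separating the two gives a probability vector $\pi$ with $\sum_j\pi_jW(x,y_j)\geq\varepsilon$ on $X$. By concavity, $W(x,\sum_j\pi_jy_j)\geq\varepsilon$ for all $x$, a contradiction. Hence the compact sets $\{W(\cdot,y)\leq\varepsilon\}$ have the finite intersection property, and so have a common point. Finally, $\sup_yW(\cdot,y)$ has compact sublevel sets, so it attains its minimum.
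\end{proof}

\begin{lemma}\label{lem:conj}
For $\varphi\in\cF(L)$, the function $\psi=\varphi^*-\|\cdot\|^2/(2L)$ is closed, convex and non-negative, with $\psi(0)=0$. If $L=\infty$, it grows superlinearly. For all $c,c'\geq0$,
\begin{equation}\label{eq:subadd}
\big((c+c')\star\psi\big)(b+b')\leq(c\star\psi)(b)+(c'\star\psi)(b').
\end{equation}
\end{lemma}

\begin{proof}
We have $\varphi^*(0)=-\min\varphi=0$. For finite $L$, a closed proper convex function has an $L$-Lipschitz gradient if and only if its conjugate is $(1/L)$-strongly convex \citep[Proposition~12.60]{rw1998}. So $\psi$ is convex, and $\varphi\leq\frac L2\|\cdot\|^2$ gives $\psi\geq0$. For $L=\infty$, we use $\varphi^*(g)\geq R\|g\|-\max_{\|z\|\leq R}\varphi(z)$ for all $R\geq0$. Eq.~\eqref{eq:subadd} is the convexity of $\psi$ when $c,c'>0$, and is trivial otherwise.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

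\subsection{Outline}

For the upper bound, we show that the potential stays non-positive on all remaining scenarios. Against one known scenario this is easy, and concavity turns it into a decision that works against all of them. For the lower bound, duality provides one bad scenario per round. We play them all, each in a direction that is hidden until its round, and we choose penalties that enforce Eq.~\eqref{eq:schedule}.

\subsection{Upper bound}

Note first that $Q_{N+1}\leq0$ holds automatically, since in this case $u=0$, $w=0$ and $\theta^{N+1}=0$. We prove by induction on $t\leq N+1$ that
\begin{equation}\label{eq:inv}
V_t(u_{<t},b^t;\xi)\leq0\qquad\text{for all }\xi\in\Xi_t .
\end{equation}
For $t=1$ we have $b^1=0$ and $c^1=0$, so $V_1=Q_1\leq0$. Assume Eq.~\eqref{eq:inv} for some $t\leq N$. We check the assumptions of Lemma~\ref{lem:minimax} for $V_{t+1}$, with $x=(u_t,b)$ and $Y=\Xi_{t+1}$.

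\paragraph{Convexity.} For fixed $\xi$, the function $V_{t+1}$ is the sum of a function of $u_t$ and of one function of each $b_i$. The first is a strongly convex quadratic, because $A$ has full column rank. The others are closed and convex, with domains that do not depend on $\xi$. They are coercive by Lemma~\ref{lem:conj}: if $L_i<\infty$, they contain a positive definite quadratic term and $c_i^{t+1}\star\psi_i\geq0$, and if $L_i=\infty$, then $c_i^{t+1}\star\psi_i$ is superlinear.

\paragraph{Concavity.} At time $t+1$, the first two lines of Eq.~\eqref{eq:V} define a quadratic form in $(u_{\leq t},b,\xi)$. Its restriction to the subspace $\{u_{\leq t}=0,\ b=0,\ w'_{\leq t}=0\}$ is $Q_{t+1}\leq0$. It is therefore concave on every translate of that subspace, and in particular in $\xi\in\Xi_{t+1}$ for fixed $(u_{\leq t},b)$. The third line is concave in $g$, because $c_i^{t+1}\geq0$.

\paragraph{A good reply to each scenario.} Fix $\xi=(\bar u,w',g)\in\Xi_{t+1}\subset\Xi_t$. Let $u_{\geq t}$ attain the minimum in $V_t(u_{<t},b^t;\xi)$, and keep its first block $u_t$. Let
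\[
\Delta_i=\theta_i^t-\theta_i^{t+1}=c_i^{t+1}-c_i^t\geq0,\qquad b_i=b_i^t+\Delta_ig_i .
\]
From $t$ to $t+1$, the first line of Eq.~\eqref{eq:V} is unchanged. So is the second, since $b_i+\theta_i^{t+1}g_i=b_i^t+\theta_i^tg_i$. In the third line, the terms with $\Delta_i=0$ are unchanged. If $\Delta_i>0$, then $r_i\leq t$, so $\psi_i(g_i)$ is finite, and Eq.~\eqref{eq:subadd} gives
\[
(c_i^{t+1}\star\psi_i)(b_i)-c_i^{t+1}\psi_i(g_i)\leq(c_i^t\star\psi_i)(b_i^t)+\Delta_i\psi_i(g_i)-c_i^{t+1}\psi_i(g_i)=(c_i^t\star\psi_i)(b_i^t)-c_i^t\psi_i(g_i).
\]
Thus $V_{t+1}(u_{\leq t},b;\xi)\leq V_t(u_{<t},b^t;\xi)\leq0$. By Lemma~\ref{lem:minimax}, the update~\eqref{eq:algo} exists and satisfies Eq.~\eqref{eq:inv} at time $t+1$.

\paragraph{Final bound.} Let $\bar u$ be arbitrary, and write $z_i=z_i(u,w)$, $\bar z_i=z_i(\bar u,w)$, $b=b^{N+1}$ and $c_i=c_i^{N+1}\leq1\leq\rho$. Choose $g_i\in\partial\varphi_i(z_i)$, so that $(\bar u,w,g)\in\Xi_{N+1}$. Since $\psi_i\geq0$,
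\[
\langle g_i,z_i\rangle-\frac{\|g_i\|^2}{2L_i}-c_i\psi_i(g_i)\geq\langle g_i,z_i\rangle-\varphi_i^*(g_i)=\varphi_i(z_i).
\]
Eq.~\eqref{eq:subadd} with $b'=0$ gives $\rho\star\psi_i\leq c_i\star\psi_i$. By the Fenchel--Young inequality,
\[
\frac{\|b_i\|^2}{2\rho L_i}+(c_i\star\psi_i)(b_i)-\langle b_i,\bar z_i\rangle\geq\rho\,\varphi_i^*(b_i/\rho)-\langle b_i,\bar z_i\rangle\geq-\rho\,\varphi_i(\bar z_i).
\]
As $\theta^{N+1}=0$, we conclude that $0\geq V_{N+1}\geq J(u)-\rho J(\bar u)$. This proves (a).

\subsection{Lower bound}

Fix $1\leq\rho<\rho_*$.

\paragraph{One scenario per round.} Let $\mathsf Q_t(\theta)$ be the symmetric matrix of $Q_t$ for $d=1$, in the coordinates $(\bar u,w_{\geq t},g)$. Consider $\sum_t\tr(\mathsf Q_t(\theta)X_t)$, where the matrices $X_1,\dots,X_N$ are positive semidefinite with total trace one. This function is continuous, convex in $\theta$ and linear in $X$, on a product of compact convex sets. Since $\rho$ is infeasible, its maximum over $X$ is positive for every schedule. By the minimax theorem, there are $X$ and $\delta>0$ for which it is at least $\delta$ for all schedules.

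Write $X_t=\xi^t(\xi^t)^\top$, with a common number $d_0$ of columns. Each $\xi^t=(\bar u^t,w^t,g^t)$ is a full scenario with $w^t_{<t}=0$, and $\sum_tQ_t(\xi^t)\geq\delta$ for all schedules.

\paragraph{Offsets.} Define $S=\sum_{i,t}\|g_i^t\|^2/(2L_i)$ and the concave functions
\[
\Gamma_i(\theta_i)=\sum_{t=1}^N\bigg[\theta_i^t\langle g_i^t,z_i(\bar u^t,w^t)\rangle-\frac{(\theta_i^t)^2\|g_i^t\|^2}{2\rho L_i}\bigg].
\]
Let $\Gamma_i^{\max}$ be the maximum of $\Gamma_i$ under Eq.~\eqref{eq:schedule}. These constraints do not couple different indices $i$, so
\begin{equation}\label{eq:gap}
\sum_t\Phi_t(w^t,g^t)-S-\rho\sum_tq(\bar u^t,w^t)-\sum_i\Gamma_i^{\max}\geq\delta .
\end{equation}
Let $\mathcal C_i$ be the cone obtained by dropping the constraint $\theta_i^1\leq1$ from Eq.~\eqref{eq:schedule}. This constraint is strict at $0\in\mathcal C_i$, so it has a Lagrange multiplier $\kappa_i\geq0$:
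\begin{equation}\label{eq:kappa}
\Gamma_i(\theta_i)-\kappa_i\theta_i^1\leq\Gamma_i^{\max}-\kappa_i\qquad\text{for all }\theta_i\in\mathcal C_i .
\end{equation}

\paragraph{The random instance.} Take a tree of depth $N$ in which every internal node has $M\geq2$ children. Each node $\nu$ other than the root receives its own block of $d_0$ columns, so that $d=d_0(M+\dots+M^N)$. Let $\iota_\nu$ place a matrix with $d_0$ columns in that block, with zeros elsewhere. For a leaf $\lambda$, let $\lambda_t$ be the node at depth $t$ on the path to $\lambda$, and set
\[
w(\lambda)=\sum_t\iota_{\lambda_t}w^t,\qquad \bar u(\lambda)=\sum_t\iota_{\lambda_t}\bar u^t,\qquad g_i(\lambda)=\sum_t\iota_{\lambda_t}g_i^t .
\]
For non-negative weights $\pi$ on the leaves, write $|\pi|$ for their sum and $g_i(\pi)=\sum_\mu\pi_\mu g_i(\mu)$. Define
\begin{equation}\label{eq:hard}
\varphi_i^\lambda(z)=\max_\pi\Big\{\langle g_i(\pi),z\rangle-\frac{\|g_i(\pi)\|^2}{2L_i}-\kappa_i|\pi|\Big\},
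\end{equation}
where $\pi$ is supported on the leaves $\mu$ with $\mu_{r_i}=\lambda_{r_i}$, and $|\pi|\leq1$.

This function is finite, convex and non-negative, and vanishes at zero. It is the conjugate of the sum of $\|g\|^2/(2L_i)$ and of the polyhedral convex function $g\mapsto\min\{\kappa_i|\pi|:g_i(\pi)=g\}$. Hence $\varphi_i^\lambda\in\cF(L_i)$.

The adversary draws $\lambda$ uniformly and uses $w(\lambda)$ and $(\varphi_i^\lambda)_i$. Since $w^t_{<t}=0$, the input of round $s$ depends only on $\lambda_s$. The penalty $\varphi_i^\lambda$ depends only on $\lambda_{r_i}$. For a deterministic algorithm, $u_{\leq t}$ is therefore a function of $\lambda_t$.

\paragraph{Offline cost.} Fix $\lambda$, $i$ and an admissible $\pi$. Let $\theta_i^t$ be $\rho$ times the total weight of the leaves $\mu$ with $\mu_t=\lambda_t$. Then $\theta_i\in\mathcal C_i$ and $\theta_i^1=\rho|\pi|$. The block $\lambda_t$ of $g_i(\pi)$ equals $\theta_i^tg_i^t/\rho$. The matrix $\bar z_i=z_i(\bar u(\lambda),w(\lambda))$ equals $z_i(\bar u^t,w^t)$ on that block, and vanishes outside the path to $\lambda$. Dropping the blocks outside this path from $\|g_i(\pi)\|^2$, we get
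\[
\rho\Big(\langle g_i(\pi),\bar z_i\rangle-\frac{\|g_i(\pi)\|^2}{2L_i}-\kappa_i|\pi|\Big)\leq\Gamma_i(\theta_i)-\kappa_i\theta_i^1 .
\]
With Eq.~\eqref{eq:kappa}, this shows that for every $\lambda$,
\begin{equation}\label{eq:offline}
\rho\min J\leq\rho J(\bar u(\lambda))\leq\rho\sum_tq(\bar u^t,w^t)+\sum_i\Gamma_i^{\max}-\sum_i\kappa_i .
\end{equation}

\paragraph{Online cost.} Taking for $\pi$ the unit mass at $\lambda$ in Eq.~\eqref{eq:hard} gives
\[
J(u)\geq q(u,w(\lambda))+\sum_i\langle g_i(\lambda),z_i(u,w(\lambda))\rangle-S-\sum_i\kappa_i=\sum_\nu R_\nu-S-\sum_i\kappa_i,
\]
where $R_\nu$ is the contribution of the block $u^\nu$ of $u$. Let $\sigma>0$ be such that $A^\top A\succcurlyeq\sigma I$. For a node $\nu$ at depth $t$, there are two cases.
\begin{itemize}
\item[--] If $\nu\neq\lambda_t$, then $R_\nu=q(u^\nu,0)\geq\frac\sigma2\|u^\nu_{<t}\|^2\geq0$.
\item[--] If $\nu=\lambda_t$, then $R_\nu=q(u^\nu,w^t)+\sum_i\langle g_i^t,z_i(u^\nu,w^t)\rangle$. The minimum of this expression over $u^\nu_{\geq t}$ is a convex quadratic function of $u^\nu_{<t}$, with value $\Phi_t(w^t,g^t)$ at zero. Its gradient $\gamma_t$ at zero does not depend on $\nu$ or $M$, and $R_\nu\geq\Phi_t(w^t,g^t)+\langle\gamma_t,u^\nu_{<t}\rangle$.
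\end{itemize}
Condition on $\lambda_{t-1}$. Then $u_{<t}$ is fixed, and $\lambda_t$ is uniform among the $M$ children of $\lambda_{t-1}$. The expected contribution of these children is at least
\[
\Phi_t(w^t,g^t)+\sum_{\nu\text{ child of }\lambda_{t-1}}\bigg[\frac{\langle\gamma_t,u^\nu_{<t}\rangle}{M}+\frac{M-1}{M}\,\frac\sigma2\|u^\nu_{<t}\|^2\bigg]\geq\Phi_t(w^t,g^t)-\frac{\|\gamma_t\|^2}{2\sigma(M-1)} .
\]
The other nodes at depth $t$ contribute a non-negative amount. Summing over $t$ and using Eqs.~\eqref{eq:gap} and~\eqref{eq:offline}, every deterministic algorithm satisfies
\[
\EE_\lambda\big[J(u)-\rho\min J\big]\geq\delta-\frac{\sum_t\|\gamma_t\|^2}{2\sigma(M-1)}\geq\frac\delta2
\]
for $M$ large enough. For a randomized algorithm, we average over its internal randomness. Some leaf then satisfies $\EE J(u)>\rho\min J$, which proves (b).

\section{Proofs of Section~\ref{sec:memory}}\label{app:memory}

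\subsection{Proof of Theorem~\ref{thm:mem}}

Let $D_t$ be the matrix of $x_{\leq t}\mapsto(Dx)_{\leq t}$, which is triangular with unit diagonal. Let $Z_t$ be the matrix of $x_{\leq t}\mapsto s_t$, and let $T_t=D_t^\top D_t+mI$. In the Gaussian model behind Eq.~\eqref{eq:riccati}, $T_t$ is the precision matrix of $x_{\leq t}$ given the first $t$ observations. Hence $\Sigma_t=Z_tT_t^{-1}Z_t^\top\preccurlyeq I/m$. The Riccati map is monotone and $\Sigma_1\succcurlyeq\Sigma_0$, so $\Sigma_t$ increases to a finite limit $\Sigma$.

We write $x^{>t}$ for the trajectory obtained from $x$ by setting $x_{\leq t}$ to zero.

\begin{lemma}\label{lem:cut}
For $t\geq1$, the smallest $\rho$ such that, for all $x$,
\[
\sum_{s\leq t+p}\|(Dx^{>t})_s\|^2\leq\rho\Big(\sum_{s\leq t+p}\|(Dx)_s\|^2+m\sum_{s\leq t}\|x_s\|^2\Big)
\]
is $1+\lmax(K\Sigma_tK^\top)$.
\end{lemma}

\begin{proof}
Let $y=((Dx)_{t+1};\dots;(Dx)_{t+p})$ and $y'=T_t^{1/2}x_{\leq t}$. The map $x_{\leq t+p}\mapsto(y,y')$ is a bijection, and the bracket on the right equals $\|y\|^2+\|y'\|^2$. For $1\leq j\leq p$, we have $(Dx^{>t})_{t+j}=(Dx)_{t+j}+\sum_{l\geq j}C_lx_{t+j-l}$. The left side is thus $\|y+Ks_t\|^2=\|y+KZ_tT_t^{-1/2}y'\|^2$. The best constant is the squared operator norm of the block row $(I,\ KZ_tT_t^{-1/2})$, which is $\lmax(I+K\Sigma_tK^\top)$.
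\end{proof}

\paragraph{Upper bound.} Let $\rho=\rmem$. We show by induction that
\begin{equation}\label{eq:invmem}
\tilde J_t(x_{\leq t},\bar x_{>t})\leq\rho\,\tilde J_t(\bar x)\qquad\text{for all }\bar x .
\end{equation}
This is clear for $t=0$. For $t\geq1$, let $W(y,\bar x)$ be the function in braces in Eq.~\eqref{eq:algomem}. It is finite and strongly convex in $y$. It is concave in $\bar x$, by Lemma~\ref{lem:cut} and the convexity of $f_s-\frac m2\|\cdot\|^2$.

The difference $\tilde J_t-\tilde J_{t-1}$ is non-negative and depends only on the coordinates $t,\dots,t+p$. It therefore takes the same value at $\bar x$ and at $(x_{<t},\bar x_{\geq t})$. With the induction hypothesis and $\rho\geq1$, this gives $W(\bar x_t,\bar x)\leq0$ for all $\bar x$. Lemma~\ref{lem:minimax} now yields Eq.~\eqref{eq:invmem}.

Given any horizon $N$ and any $\bar x_{\leq N}$, extend $\bar x$ so that $(D\bar x)_s=0$ for $s>N$. At $t=N$, the right side of Eq.~\eqref{eq:invmem} is $\rho$ times the cost of $\bar x$, and the left side is at least the cost of the algorithm.

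\paragraph{Lower bound.} Fix $t$, let $N=t+p$, and let $\bar x\neq0$ attain the constant in Lemma~\ref{lem:cut}. Take $f_s=\frac m2\|\cdot\|^2$ for $s\leq t$. If this continued until round $N$, the optimal cost would be zero. An algorithm with a finite ratio must therefore play $x_{\leq t}=0$ almost surely.

Continue instead with $f_s=\frac\ell2\|\cdot-\bar x_s\|^2$ for $s>t$, where $\ell\geq m$. The cost of $\bar x$ is half the bracket in Lemma~\ref{lem:cut}, for every $\ell$. As $\ell\to\infty$, the least cost of a trajectory with $x_{\leq t}=0$ tends to $\frac12\sum_{s\leq N}\|(D\bar x^{>t})_s\|^2$. The ratio at horizon $t+p$ is thus at least $1+\lmax(K\Sigma_tK^\top)$, and we let $t\to\infty$.

\subsection{Proof of Corollary~\ref{cor:roots}}

With scalar coefficients, Eq.~\eqref{eq:closed} does not depend on $n$, so we take $n=1$. In the Gaussian model, $P_t=(\Pi_t)_{11}$ is the variance of $x_t$ given the first $t-1$ observations. It increases to $P=1+(K\Sigma K^\top)_{11}$, since $F$ and $K$ have the same first row. More observations can only reduce a variance, so the diagonal entries of $\Sigma$ are at most $P$. Therefore
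\begin{equation}\label{eq:sandwich}
\|\Sigma\|_{\rm op}\leq pP,\qquad P\leq\rmem\leq1+p\|K\|_{\rm op}^2P .
\end{equation}

\paragraph{Computing $P$.} The first $t$ observations have covariance $(D_t^\top D_t)^{-1}+I/m$, and successive conditional variances $P_s+1/m$. As $\det D_t=1$, this gives $\det T_t=\prod_{s\leq t}(1+mP_s)$.

The matrix $T_t$ differs from the Toeplitz matrix with symbol $m+|\chi(e^{i\omega})|^2$ only in its last $p\times p$ block. Both have their spectrum in $[m,m+(1+\alpha)^2]$, so their log-determinants differ by a quantity bounded in $t$. By Szeg\H{o}'s limit theorem, for a positive continuous symbol, the Toeplitz log-determinant divided by $t$ converges to the mean of the logarithm of the symbol \citep{szego1958}. Let $G=1+mP$, and let $\zeta_1,\dots,\zeta_p$ be the roots of $\chi$. With Jensen's formula, we get
\[
\log G=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(m+|\chi(e^{i\omega})|^2\big)\,d\omega=2\sum_j\log\max\{1,|\zeta_j|\}+\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{m}{|\chi(e^{i\omega})|^2}\Big)d\omega .
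\]

\paragraph{Part (a).} If a root lies outside the closed disk, then $G$ is bounded and bounded away from one as $m\to0$, so $P=\Theta(1/m)$. Otherwise the sum over roots vanishes. Away from the zeros of $\chi$ on the circle, the last integrand is $\Theta(m)$. Near a zero $e^{i\omega_0}$ of multiplicity $\nu$, $|\chi(e^{i\omega})|^2$ is of order $|\omega-\omega_0|^{2\nu}$. Substituting $\omega-\omega_0=m^{1/(2\nu)}x$ and using
\begin{equation}\label{eq:integral}
\frac1{2\pi}\int_\RR\log\big(1+x^{-2\nu}\big)\,dx=\frac1{\sin\frac\pi{2\nu}},
\end{equation}
we see that this zero contributes $\Theta(m^{1/(2\nu)})$. Part (a) follows from $P=(G-1)/m$ and Eq.~\eqref{eq:sandwich}.

\paragraph{Part (b).} Here $|\chi(e^{i\omega})|=|2\sin(\omega/2)|^p\geq(2|\omega|/\pi)^p$ on $[-\pi,\pi]$. The same substitution, dominated convergence and Eq.~\eqref{eq:integral} give $P\sim m^{-1+1/(2p)}/\sin\frac\pi{2p}$. In particular $P\to\infty$ and $mP\to0$.

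By Eq.~\eqref{eq:sandwich}, $\Sigma/P$ is bounded. Let $\bar\Sigma\succcurlyeq0$ be one of its limit points. The limit of Eq.~\eqref{eq:riccati} reads
\begin{equation}\label{eq:fixed}
\Pi=F\Sigma F^\top+EE^\top,\qquad \Sigma=\Pi-\frac mG\,\Pi EE^\top\Pi .
\end{equation}
Thus $\Sigma-F\Sigma F^\top=O(1+mP^2)=o(P)$ and $\Sigma_{11}=P/G$. It follows that $\bar\Sigma=F\bar\Sigma F^\top$ and $\bar\Sigma_{11}=1$.

If $v$ is in the range of $\bar\Sigma$, then $vv^\top\preccurlyeq c\bar\Sigma$ for some $c$, so $F^jv$ is bounded in $j$. It is also polynomial in $j$, because $F-I$ is nilpotent. Hence $Fv=v$, and $v$ is a multiple of the all-ones vector $\mathbf 1$. This proves that $\Sigma/P\to\mathbf 1\mathbf 1^\top$, and so $\rmem\sim P\|K\mathbf 1\|^2$. Finally, $(K\mathbf 1)_j=\sum_{l\geq j}a_l=(-1)^{j-1}\binom{p-1}{j-1}$, so that $\|K\mathbf 1\|^2=\binom{2p-2}{p-1}$.

\subsection{Proof of Eq.~(\ref{eq:acc})}

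For $(a_1,a_2)=(2,-1)$, Eq.~\eqref{eq:fixed} gives $\Sigma_{11}=P/G$, $\Sigma_{12}=\Pi_{12}/G$ and $\Pi_{12}=2\Sigma_{11}-\Sigma_{12}$. Hence $\Pi_{12}=2P/(G+1)$. It also gives $\Sigma_{22}=\Sigma_{11}-m\Pi_{12}^2/G$ and $P=1+4\Sigma_{11}-4\Sigma_{12}+\Sigma_{22}$. With $mP=G-1$, the last equation becomes
\[
\frac1P=1-\frac5G+\frac8{G(G+1)}+\frac{4(G-1)}{G(G+1)^2}=\frac{(G-1)^3}{G(G+1)^2}.
\]
So $m=(G-1)^4/(G(G+1)^2)$, which is increasing in $G>1$. The matrix $I+K\Sigma K^\top$ has diagonal $(P,1+\Sigma_{11})$ and off-diagonal entry $-\Pi_{12}$, whose sign does not affect the eigenvalues.

\subsection{Proof of Corollary~\ref{cor:pred}}

\paragraph{Characterization.} We apply Eq.~\eqref{eq:primal} to the embedding of Section~\ref{sec:examples}, with $L_s=\infty$ and $r_s=\max\{1,s-k\}$. The constraint of round $t$ forces $x_s=v_s+\theta_s^t(\bar x_s-v_s)$ for all $s$. It asks that $x_{<t}=0$ and $q(x,v)\leq\rho\,q(\bar x,v)$.

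For $t\geq2$, the admissible inputs are those with $v_s=0$ for $s<t+k$. The condition $x_{<t}=0$ for all $\bar x$ then means that $\theta_s^t=0$ for $s<t$. Choosing $v_s=\bar x_s$ for $s\geq t+k$ gives Eq.~\eqref{eq:cutoff}, with the entries $\theta_s^t$ for $s\geq t+k$ replaced by one. This replacement preserves monotonicity in $t$, so the condition of the corollary is necessary.

Conversely, take numbers as in the corollary and set $\theta_s^1=1$. They form a schedule. The constraint of round one holds with $x=\bar x$. For $t\geq2$ we have $x=\theta^t\bar x$. The quantities $2q(x,v)$ and $2q(\bar x,v)$ exceed $H_t(\theta^t\bar x)$ and $H_t(\bar x)$ by the same amount $m\sum_{s\geq t+k}\|\bar x_s-v_s\|^2$. Since $\rho\geq1$, the constraint holds. Theorem~\ref{thm:main} gives the first claim.

\paragraph{Explicit bound.} Let $\gamma=\frac1p\arsinh\frac{\sqrt m}\alpha$ and $\rho=\coth^2((k+1)\gamma)$. For a given $t$, set
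\[
\tau_s=\gamma\min\big\{\max\{s-t+1,0\},\,k+1\big\},\qquad \theta_s=\theta_s^t=\sqrt\rho\,\tanh\tau_s .
\]
These numbers have the required boundary values and are non-increasing in $t$. We have
\[
(D\theta^tx)_s=\theta_s(Dx)_s+e_s,\qquad e_s=\sum_{j=1}^p(\theta_s-\theta_{s-j})C_jx_{s-j}.
\]
Since $\theta_s^2/\rho+\cosh^{-2}\tau_s=1$, the Cauchy--Schwarz inequality gives
\[
\|(D\theta^tx)_s\|^2\leq\rho\|(Dx)_s\|^2+\cosh^2(\tau_s)\|e_s\|^2 .
\]
The difference $\theta_s-\theta_{s-j}$ vanishes if $s-j\geq t+k$. In all cases, for $j\leq p$,
\[
0\leq(\theta_s-\theta_{s-j})\cosh\tau_s=\frac{\sqrt\rho\,\sinh(\tau_s-\tau_{s-j})}{\cosh\tau_{s-j}}\leq\frac{\sqrt m}\alpha\sqrt{\rho-\theta_{s-j}^2}.
\]
By the Cauchy--Schwarz inequality with weights $\|C_j\|_{\rm op}$, which sum to $\alpha$,
\[
\sum_{s\leq N}\cosh^2(\tau_s)\|e_s\|^2\leq m\sum_{s\leq N,\ s<t+k}(\rho-\theta_s^2)\|x_s\|^2 .
\]
Adding $m\sum_{s\leq N,\,s<t+k}\theta_s^2\|x_s\|^2$ to the resulting bound on $\sum_s\|(D\theta^tx)_s\|^2$ gives Eq.~\eqref{eq:cutoff}.

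\end{document}
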